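\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The time headway bound under actuation delay]{Elementary inequalities determine the time headway bound for linear platoons with parasitic actuation delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a platoon of identical double-integrator vehicles with an unknown constant actuation delay in $(0,\tau_0]$. The vehicles use a linear constant time headway law with positive position and velocity gains and acceleration gain $k_a\ge0$. Ma, Pagilla and Darbha proved that robust string stability, in the frequency-domain sense, requires $k_a<1$. They also proved that for $k_a<1$ and any headway $h_w>2\tau_0/(1+k_a)$, a nonempty explicit region of gains gives both string stability and internal stability. With $r$ predecessors and equal gains, the conditions become $rk_a<1$ and $h_w>4\tau_0/((1+r)(1+rk_a))$. Most of their proof is devoted to internal stability, which is obtained from Pontryagin's interlacing theorem. We give a short, self-contained proof of these results on the same gain region. A characteristic root in the closed right half-plane would have to satisfy two incompatible bounds, one from the real part of the characteristic equation and one from its modulus. No roots are counted or followed as a parameter varies. We also show that the headway bounds are necessary for these control laws, where for $r>1$ string stability means the sum-of-norms criterion used by those authors.
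\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The capacity of a road used by automated vehicles depends on how closely they can follow one another without amplifying disturbances. Under a constant time headway policy, the desired gap is a standstill distance plus $h_w$ times the speed of the follower, so the design problem is to make $h_w$ small. Adaptive cruise control (ACC) works with the position and velocity of the preceding vehicle. Cooperative adaptive cruise control (CACC) adds its communicated acceleration, and CACC+ draws on $r$ preceding vehicles. In each case the controller must stabilize every vehicle (internal stability) and keep spacing errors from growing along the platoon (string stability), although the actuators respond late by an amount that is not known exactly.

For a first-order actuation lag, Darbha, Konduri and Pagilla~\cite{DKP} found the limits on the headway; the characteristic function is then a cubic polynomial. For ACC with both a delay and a lag, Xiao, Darbha and Gao~\cite{XDG} showed that a headway above twice their sum permits string stability. Ge and Orosz~\cite{GO} obtained stability charts and critical delays for car following with delayed acceleration feedback. The closest work, and the source of the theorem reproved here, is that of Ma, Pagilla and Darbha~\cite{MPD}. For a pure delay of at most $\tau_0$, they give an explicit region of gains that ensures both kinds of stability. Their string stability estimate is brief. Their internal stability proof takes nine steps to locate, count and interlace the zeros of two transcendental functions, after which Pontryagin's theorem is applied.

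The characteristic function in question has also been studied by other methods. Wang et al.~\cite{Wang} describe its stability region by D-subdivision, which involves finding the crossing curves and the direction in which roots cross them. One can instead increase the delay from zero and exclude crossings of the imaginary axis, in the manner of Cooke and Grossman~\cite{CG}. This rests on the continuous dependence of the roots on the delay, together with a bound that prevents them from entering the right half-plane from infinity. Berezansky, Braverman and Domoshnitsky~\cite{BBD} derive explicit sufficient conditions from a Bohl--Perron theorem and integral estimates of fundamental solutions.

This paper contributes a proof that needs none of these tools. For the linear laws and the frequency-domain criteria specified below, we show that robustly string stable and internally stable gains exist if and only if: (1)~$h_w>2\tau_0$ for ACC; (2)~$k_a<1$ and $h_w>2\tau_0/(1+k_a)$ for CACC; (3)~$rk_a<1$ and $h_w>4\tau_0/((1+r)(1+rk_a))$ for CACC+ with equal gains. The simplification lies in Theorem~\ref{thm:internal}, which establishes internal stability on the entire gain region of~\cite{MPD} from the triangle inequality and $2xy\le x^2+y^2$. Its ingredients are familiar: comparison with the delay-free equation is used in the time domain in~\cite{BBD}, and modulus bounds on unstable roots are standard~\cite{MN}. The observation made here is that, on this region, the two estimates already contradict each other. The string stability arguments in Theorems~\ref{thm:ka} and~\ref{thm:string} and the rescaling for CACC+ are those of~\cite{MPD}, in condensed form. The necessity of the headway bound, which is not proved in~\cite{MPD}, is Theorem~\ref{thm:sharp}. We claim no priority for the values of the thresholds.

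Section~\ref{sec:prelim} fixes the model and the definitions, and Section~\ref{sec:main} contains all the proofs. Section~\ref{sec:example} evaluates the estimates on the designs of~\cite{MPD}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Vehicle string model}
Vehicle $0$ leads the platoon. The position $x_i$, velocity $v_i$ and acceleration $a_i$ of follower $i$ obey
\begin{equation}\label{eq:model}
 \dot x_i(t)=v_i(t),\qquad \dot v_i(t)=a_i(t),\qquad a_i(t)=u_i(t-\tau),
\end{equation}
where $u_i$ is the control input. The delay $\tau$ is constant and common to all followers, and only the range $0<\tau\le\tau_0$ is known. With standstill distance $d$ and time headway $h_w$, the spacing error is
\[
 \delta_i=x_i-x_{i-1}+d+h_wv_i .
\]
Throughout, $h_w>0$ and the control gains satisfy $k_v>0$, $k_p>0$ and $k_a\ge0$.

\subsection{Definitions}
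A hat denotes the Laplace transform of a deviation from steady motion, with zero initial data, and $\|H\|_\infty=\sup_{\omega\in\mathbb R}|H(j\omega)|$. Each control law below leads to a relation
\[
 \hat\delta_i(s)=\sum_{q=1}^r H_q(s;\tau)\,\hat\delta_{i-q}(s),\qquad i>r,
\]
with $r=1$ for ACC and CACC. The denominator common to the $H_q$ is the characteristic function of a follower.

\begin{definition}\label{def:stability}
The platoon is \emph{robustly string stable} if $\sum_{q=1}^r\|H_q(\cdot\,;\tau)\|_\infty\le1$ for every $\tau\in(0,\tau_0]$. It is \emph{internally stable} if, for every such $\tau$, the characteristic function has no zero with $\re s\ge0$.
\end{definition}

These are the criteria with which~\cite{MPD} works. For $r>1$, the sum-of-norms criterion is a sufficient condition for errors not to be amplified. Our necessity statements for CACC+, like the one in~\cite{MPD}, refer to this criterion.

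\section{Main Results}\label{sec:main}

\subsection{Control law and error propagation for ACC and CACC}
The control law is
\begin{equation}\label{eq:law}
 u_i=k_aa_{i-1}-k_v(v_i-v_{i-1})-k_p\delta_i ,
\end{equation}
and ACC is the case $k_a=0$. Put $\gamma=k_v+h_wk_p$. Equations \eqref{eq:model} and \eqref{eq:law} give $\cD\hat x_i=\cN\hat x_{i-1}$, where
\[
 \cN(s)=k_as^2+k_vs+k_p,\qquad \cD(s)=s^2e^{\tau s}+\gamma s+k_p .
\]
Since $\hat\delta_i=(1+h_ws)\hat x_i-\hat x_{i-1}$, the errors propagate through $H=\cN/\cD$. For $k_a\in[0,1)$, the gain region $\cS$ of~\cite{MPD} consists of the pairs $k_v,k_p>0$ with
\begin{subequations}\label{eq:S}
\begin{align}
 2\gamma\tau_0&\le 1-k_a^2,\label{eq:S1}\\
 k_v^2+2(1-k_a)k_p&\le\gamma^2.\label{eq:S2}
\end{align}
\end{subequations}

\subsubsection{String stability analysis}
For $\omega>0$, write $\theta=\tau\omega$. Then
\[
 \frac{\cD(j\omega)}{j\omega}=\gamma-\omega\sin\theta+j\Big(\omega\cos\theta-\frac{k_p}{\omega}\Big),\qquad
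 \frac{\cN(j\omega)}{j\omega}=k_v+j\Big(k_a\omega-\frac{k_p}{\omega}\Big).
\]
Hence $F:=(|\cD(j\omega)|^2-|\cN(j\omega)|^2)/\omega^2$ has the two forms
\begin{align}
 F&=(\gamma-\omega\sin\theta)^2-k_v^2+(\cos\theta-k_a)\big(\omega^2(\cos\theta+k_a)-2k_p\big)\label{eq:F1}\\
  &=(1-k_a^2)\omega^2-2\gamma\omega\sin\theta+\gamma^2-k_v^2-2k_p(\cos\theta-k_a).\label{eq:F2}
\end{align}
Note that $\cN(j\omega)\ne0$, that $H(0)=1$, and that $|H(j\omega)|$ is even in $\omega$. Robust string stability therefore holds exactly when $F\ge0$ for all $\omega>0$ and all $\tau\in(0,\tau_0]$.

\begin{theorem}\label{thm:ka}
If the platoon \eqref{eq:model}, \eqref{eq:law} is robustly string stable, then $k_a<1$.
\end{theorem}

\begin{proof}
If $k_a\ge1$, fix $\tau$ and take $\theta=\pi/2+2\pi n$ with $n$ a positive integer. By \eqref{eq:F2}, $F\le-2\gamma\omega+\gamma^2+2k_ak_p$, which is negative for large $n$.
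\end{proof}

\begin{theorem}\label{thm:string}
Let $k_a\in[0,1)$. Every pair of gains in $\cS$ makes the platoon \eqref{eq:model}, \eqref{eq:law} robustly string stable, and $\cS$ is nonempty whenever
\begin{equation}\label{eq:headway}
 h_w>\frac{2\tau_0}{1+k_a}.
\end{equation}
\end{theorem}

\begin{proof}
Using $\sin\theta\le\tau_0\omega$ and $\cos\theta\le1$ in \eqref{eq:F2}, and then \eqref{eq:S}, we get
\[
 F\ge(1-k_a^2-2\gamma\tau_0)\,\omega^2+\gamma^2-k_v^2-2(1-k_a)k_p\ge0 .
\]
Next, take $k_v=(1-k_a)/h_w$. Then \eqref{eq:S2} holds for every $k_p>0$, because $\gamma^2-k_v^2\ge2k_vh_wk_p=2(1-k_a)k_p$. Condition \eqref{eq:headway} says that $2k_v\tau_0<1-k_a^2$, so \eqref{eq:S1} holds for all small $k_p>0$.
\end{proof}

\subsubsection{Internal stability analysis}

\begin{theorem}\label{thm:internal}
Let $k_a\in[0,1)$. Every pair of gains in $\cS$ makes the platoon \eqref{eq:model}, \eqref{eq:law} internally stable.
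\end{theorem}

\begin{proof}
Suppose that $\cD(s)=0$ with $\re s\ge0$ and $0<\tau\le\tau_0$. Then $s\neq0$, since $\cD(0)=k_p$. Put $L=|s^2e^{\tau s}|$, so that $L\ge|s|^2>0$.

We first take real parts. Both $s$ and $k_p/s$ have nonnegative real part, and $|e^{\tau s}-1|=|s\int_0^\tau e^{ts}\,dt|\le\tau|se^{\tau s}|$. Thus $\cD(s)/s=0$ gives
\begin{equation}\label{eq:lower}
 \gamma\le\re\Big(s+\gamma+\frac{k_p}{s}\Big)=\re\big(s(1-e^{\tau s})\big)\le\tau L .
\end{equation}

We next take moduli, which gives $L=|\gamma s+k_p|\le\gamma\sqrt L+k_p$. Multiply by $2(1-k_a)$. Since $2(1-k_a)\gamma\sqrt L\le(1-k_a)^2L+\gamma^2$, and $2(1-k_a)k_p<\gamma^2$ by \eqref{eq:S2}, we obtain $2(1-k_a)L<(1-k_a)^2L+2\gamma^2$, that is,
\begin{equation}\label{eq:upper}
 (1-k_a^2)L<2\gamma^2 .
\end{equation}
But \eqref{eq:lower} and \eqref{eq:S1} give $2\gamma^2\le2\gamma\tau L\le(1-k_a^2)L$, a contradiction.
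\end{proof}

This completes the proof of the results of~\cite{MPD} for ACC and CACC.

\subsubsection{Necessity of the headway bound}
The following converse covers all positive gains, inside or outside $\cS$, and is not needed for the other results of~\cite{MPD}. The proof chooses the frequency and the delay together so that the last term of \eqref{eq:F1} vanishes. A similar cancellation is used for the lag model in~\cite[Theorem 3.1(a)]{MPD24}.

\begin{theorem}\label{thm:sharp}
Let $k_a\in[0,1)$. If the platoon \eqref{eq:model}, \eqref{eq:law} is robustly string stable for some $k_v,k_p>0$, then \eqref{eq:headway} holds.
\end{theorem}

\begin{proof}
Let $\bar\theta=\arccos(-k_a)\in[\pi/2,\pi)$. For $0<\theta<\bar\theta$, set
\[
 \omega(\theta)=\sqrt{\frac{2k_p}{\cos\theta+k_a}},\qquad \tau(\theta)=\frac{\theta}{\omega(\theta)},\qquad g(\theta)=\omega(\theta)\sin\theta .
\]
At this frequency and delay, \eqref{eq:F1} reduces to $F=(\gamma-g)^2-k_v^2$, which is negative when $h_wk_p<g<h_wk_p+2k_v$. The continuous function $g$ tends to $0$ as $\theta\to0$ and to $\infty$ as $\theta\to\bar\theta$. Hence $g(\theta)=h_wk_p$ has a largest solution $\theta_*$, and $F<0$ for all $\theta$ slightly above $\theta_*$. Robust string stability forces $\tau(\theta)>\tau_0$ for these $\theta$, so $\tau(\theta_*)\ge\tau_0$.

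Now $\tan(\theta/2)>\theta/2$ and $(1-k_a)(1-\cos\theta)\ge0$ give, respectively, the two inequalities
\[
 \frac{\sin\theta}{\theta}>\frac{1+\cos\theta}{2}\ge\frac{\cos\theta+k_a}{1+k_a},\qquad 0<\theta<\pi .
\]
Since $k_p=\omega(\theta_*)^2(\cos\theta_*+k_a)/2$, we conclude that
\[
 h_w=\frac{g(\theta_*)}{k_p}=\frac{2\tau(\theta_*)\sin\theta_*}{\theta_*(\cos\theta_*+k_a)}>\frac{2\tau_0}{1+k_a}.\qedhere
\]
\end{proof}

\subsection{Control law and error propagation for CACC+}
As in~\cite{MPD}, a vehicle with at least $r$ predecessors applies the same gains to each of the nearest $r$:
\begin{equation}\label{eq:lawplus}
 u_i=\sum_{q=1}^r\big[k_aa_{i-q}-k_v(v_i-v_{i-q})-k_p(x_i-x_{i-q}+qd+qh_wv_i)\big].
\end{equation}
The first $r-1$ followers are designed separately, with a smaller value of $r$. The computation that followed \eqref{eq:law} now gives, for $q=1,\dots,r$,
\[
 H_q(s;\tau)=\frac{k_as^2+k_vs+k_p}{s^2e^{\tau s}+\big(rk_v+\frac{r(r+1)}2h_wk_p\big)s+rk_p}.
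\]
Define
\begin{equation}\label{eq:scale}
 (\tilde k_a,\tilde k_v,\tilde k_p,\tilde h_w)=\Big(rk_a,\ rk_v,\ rk_p,\ \frac{1+r}{2}h_w\Big).
\end{equation}
For $rk_a<1$, let $\tilde\cS$ be the set of $k_v,k_p>0$ for which the parameters \eqref{eq:scale} satisfy \eqref{eq:S}, with $\tilde k_v+\tilde h_w\tilde k_p$ in place of $\gamma$.

\begin{theorem}\label{thm:plus}
In the sense of Definition~\ref{def:stability}, the platoon \eqref{eq:model}, \eqref{eq:lawplus} is robustly string stable for some $k_v,k_p>0$ if and only if
\[
 k_a<\frac1r\qquad\text{and}\qquad h_w>\frac{4\tau_0}{(1+r)(1+rk_a)} .
\]
In that case $\tilde\cS$ is nonempty, and every pair of gains in $\tilde\cS$ gives both robust string stability and internal stability.
\end{theorem}

\begin{proof}
Let $\tilde H=\tilde\cN/\tilde\cD$ be the function $H$ formed with the parameters \eqref{eq:scale}. Each $H_q$ equals $\tilde H/r$, so $\sum_q\|H_q\|_\infty=\|\tilde H\|_\infty$, and the characteristic function is $\tilde\cD$. The two displayed conditions read $\tilde k_a<1$ and $\tilde h_w>2\tau_0/(1+\tilde k_a)$. Theorems~\ref{thm:ka} and~\ref{thm:sharp} show that they are necessary, and Theorems~\ref{thm:string} and~\ref{thm:internal} give the remaining assertions.
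\end{proof}

\section{Numerical Example and Discussion}\label{sec:example}
By \eqref{eq:lower} and \eqref{eq:upper}, a root with $\re s\ge0$, for any delay up to $\tau_0$, would satisfy
\[
 \frac{\gamma}{\tau_0}\le|s^2e^{\tau s}|<\frac{2\gamma^2}{1-k_a^2}.
\]
The upper bound uses \eqref{eq:S2}, the condition that controls the constant term in \eqref{eq:F2}. The two bounds are incompatible precisely when \eqref{eq:S1} holds, and this is the condition that controls the remaining terms. This explains why the string stability conditions also deliver internal stability.

The table lists both bounds for the three stable designs simulated in~\cite{MPD}, where $\tau_0=0.5$~s. The CACC+ row has $r=3$ and shows the rescaled parameters \eqref{eq:scale}. The last column is rounded.
\begin{center}
\medskip
\begin{tabular}{l|ccccc|cc}
 & $k_a$ & $h_w$ & $k_v$ & $k_p$ & $\gamma$ & $\gamma/\tau_0$ & $2\gamma^2/(1-k_a^2)$\\ \hline
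ACC   & $0$   & $1.2$  & $0.8$   & $0.1$  & $0.92$   & $1.84$   & $1.6928$\\
CACC  & $0.5$ & $0.7$  & $0.7$   & $0.06$ & $0.742$  & $1.484$  & $1.4682$\\
CACC+ & $0.6$ & $0.64$ & $0.618$ & $0.03$ & $0.6372$ & $1.2744$ & $1.2688$
\end{tabular}
\medskip
\end{center}
Each row satisfies \eqref{eq:S2}, and in each row the lower bound exceeds the upper bound. Internal stability for all $\tau\in(0,0.5]$ is thus confirmed by arithmetic alone.

\section{Conclusion}\label{sec:conclusion}
For identical vehicles with a constant but uncertain actuation delay, the headway theorem of Ma, Pagilla and Darbha follows from one identity on the imaginary axis and two inequalities in the right half-plane. The argument covers their full gain region for ACC, CACC and equal-gain CACC+. The same identity shows that, for these control laws and the criteria of Definition~\ref{def:stability}, no positive gains achieve robust string stability at or below the headway bounds. Unequal CACC+ gains and weaker notions of string stability for several predecessors are not addressed here.

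\begin{thebibliography}{9}

\bibitem{BBD} L.~Berezansky, E.~Braverman and A.~Domoshnitsky, Stability of the second order delay differential equations with a damping term, arXiv:0901.1277, 2009.

\bibitem{CG} K.~L. Cooke and Z.~Grossman, Discrete delay, distributed delay and stability switches, \emph{J. Math. Anal. Appl.} 86 (1982), 592--627.

\bibitem{DKP} S.~Darbha, S.~Konduri and P.~R. Pagilla, Benefits of V2V communication for autonomous and connected vehicles, \emph{IEEE Trans. Intell. Transp. Syst.} 20 (2019), 1954--1963.

\bibitem{GO} J.~I. Ge and G.~Orosz, Dynamics of connected vehicle systems with delayed acceleration feedback, \emph{Transp. Res. Part C} 46 (2014), 46--64.

\bibitem{MPD24} G.~Ma, P.~R. Pagilla and S.~Darbha, Benefits of V2V communication in connected and autonomous vehicles in the presence of delays in communicated signals, arXiv:2404.08879, 2024.

\bibitem{MPD} G.~Ma, P.~R. Pagilla and S.~Darbha, Parasitic actuation lag limits the minimum employable time headway in connected and autonomous vehicles, arXiv:2509.20722, 2025.

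\bibitem{MN} W.~Michiels and S.-I. Niculescu, \emph{Stability and Stabilization of Time-Delay Systems: An Eigenvalue-Based Approach}, SIAM, 2007.

\bibitem{Wang} L.~Wang, Y.~Duan, Y.~Lai, S.~Mu and X.~Li, V2I-based platooning design with delay awareness, arXiv:2012.03243, 2020.

\bibitem{XDG} L.~Xiao, S.~Darbha and F.~Gao, Stability of string of adaptive cruise control vehicles with parasitic delays and lags, in \emph{Proc. IEEE Conference on Intelligent Transportation Systems}, 2008.

\end{thebibliography}

\end{document}
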